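# Maximality of Lexicographic Preferences among Rich Domains for Multi-Type Resource Allocation

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a *multi-type resource allocation problem (MTRA)*, each of $n$ agents receives one item of each of $p\ge2$ types. Guo et al. showed that lexicographic preferences guarantee an assignment that is sd-efficient, sd-envy-free and decomposable into a lottery, whereas unrestricted preferences do not. We study how far their positive result extends.

Call a preference domain *rich* if it is closed under renaming, deleting and duplicating items. For every $p\ge2$ and $n\ge6$, we prove that the guarantee fails on every rich domain that properly contains the lexicographic one. In particular, it fails for additive preferences. For $n\ge6$ and a rich domain that has two types or is symmetric in the types, the guarantee holds if and only if all preferences in the domain are lexicographic.

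Without duplication, an asymptotic version holds. Suppose a domain contains the lexicographic one, is closed under renaming and deleting items, and has the guarantee for some $n\ge6$. Then each of its preferences with $m$ items per type agrees with a lexicographic preference on all but an $O(m^{-\varepsilon})$ fraction of the pairs of bundles, where $\varepsilon>0$ depends on the domain.

## 1 Introduction

This paper concerns the preference domains on which indivisible items of several types can be allocated fairly and efficiently by a lottery. In an MTRA [9], there are $n$ agents and $n$ items of each of $p$ types, such as rooms and time slots. Every agent strictly ranks the *bundles*, which contain one item per type.

For one type, the probabilistic serial mechanism of Bogomolnaia and Moulin [1] has three properties that one would like to keep. Its output is (i) *decomposable* into a lottery over discrete assignments, (ii) *sd-efficient*, and (iii) *sd-envy-free*, where "sd" refers to stochastic dominance.

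Guo et al. [7] proved that these properties are incompatible for several types under unrestricted preferences. They also showed that their mechanism LexiPS has all three under *lexicographic* preferences, where an agent inspects the types one at a time in her own order of importance. They left it open to characterize the domains that allow fair, efficient and strategyproof mechanisms. Even before incentives are considered, this raises a question:

*How far beyond lexicographic preferences can decomposability, sd-efficiency and sd-envy-freeness be guaranteed?*

The counterexamples in [7] have agents whose ranking of one type depends on the item they receive of another. One might therefore expect separable, or at least additive, preferences to suffice. The following example shows that they do not.

**Example 1.** Six lecturers each need a room and a time slot. There are large rooms $a_1,\dots,a_4$, small rooms $b_1,b_2$, morning slots $c_1,c_2,c_3$ and afternoon slots $d_1,d_2,d_3$.

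| Agent | Ranking of rooms | Ranking of slots |
|---|---|---|
| 1 | $a_1,a_2,a_3,a_4,b_1,b_2$ | $c_1,c_2,c_3,d_3,d_1,d_2$ |
| 2 | $a_3,a_4,a_1,a_2,b_2,b_1$ | $c_1,c_2,c_3,d_1,d_2,d_3$ |
| 3 | $a_1,a_2,a_3,a_4,b_1,b_2$ | $c_2,c_3,c_1,d_1,d_2,d_3$ |
| 4 | $a_3,a_4,a_1,a_2,b_2,b_1$ | $c_2,c_3,c_1,d_2,d_3,d_1$ |
| 5 | $a_1,a_2,a_3,a_4,b_1,b_2$ | $c_3,c_1,c_2,d_2,d_3,d_1$ |
| 6 | $a_3,a_4,a_1,a_2,b_2,b_1$ | $c_3,c_1,c_2,d_3,d_1,d_2$ |

The odd agents compare slots first and rooms second. The even agents do the same, except that they prefer every bundle with a large room to every bundle with a small one. All six preferences are additive.

The proof of Theorem 1 shows that no assignment has the three properties. In outline, such a lottery must give the mornings either to all odd agents or to all even agents, and the latter must happen at least half the time. It must also always give $a_1$ to an odd agent and $b_2$ to an even agent. So an odd agent sometimes has a large room in the afternoon while an even agent has a small room in the morning, and both would like to swap.

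**Our Contributions.** We identify three departures from lexicographic preferences that can make the three properties incompatible for every $n\ge6$. Two of them are separable: a *threshold*, as in Example 1, and *conditional importance*. Three agents with either feature suffice when the others are lexicographic (**Theorem 1**). The third is a *reversal* of the ranking of one type (**Theorem 2**).

We then show by a Ramsey argument that the list is complete: duplicating the items of any non-lexicographic preference often enough produces one of the three (**Proposition 1**).

This gives our main result (**Theorem 3**). Let $n\ge6$, and consider a rich domain that contains the lexicographic preferences, or is symmetric in the types, or has $p=2$. The three properties can be guaranteed on this domain exactly when all its preferences are lexicographic. So LexiPS already works on every such domain on which any mechanism does.

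Finally, we drop closure under duplication. If a domain contains the lexicographic one, is closed under renaming and deletion, and allows the three properties for some $n\ge6$, then it is asymptotically lexicographic (**Theorem 4**).

**Related Work and Discussions.** The closest results are Theorem 1 and Remark 1 of Guo et al. [7]. They give two-agent counterexamples for unrestricted preferences and, under weaker axioms, for LP-trees. Both use non-separable preferences. To our knowledge, the separable and additive cases were open, and no maximality result was known for these axioms.

Wang et al. [10] introduced the multi-type probabilistic serial mechanism (MPS), which need not be decomposable. They also gave a decomposable and sd-efficient mechanism that treats equals equally but permits envy. Chatterji and Liu [2] found a domain on which probabilistic serial is decomposable in a different model of bundle assignment.

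Kawase, Sumita and Yokoi [8] showed that efficiency and envy-freeness can conflict under partition matroid constraints. Their dominance relation compares expected numbers of items and ignores correlation between types, so their axioms differ from those studied here. P. Wang [11] determined the largest extension of the lexicographic domain for deterministic, strategyproof exchange with endowments. That domain includes all separable preferences, in contrast to ours.

Our proofs use the trading-cycle argument of [1], the lexicographic Ramsey theorem of Fishburn and Graham [5], and Erdős's theorem on dense hypergraphs [4]. Passing to an order-invariant structure by Ramsey's theorem is a standard technique.

**Structure of the paper.** Section 2 gives the definitions and Section 3 the impossibility results. Section 4 proves the characterization, and Section 5 treats domains without duplication. Section 6 lists open questions.

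## 2 Preliminaries

Fix $p\ge2$ types, denoted by letters such as $X,Y,T$. A *box* is a product $\prod_X M_X$ of nonempty sets of items, one set per type. Its elements are *bundles*. A *preference* is a strict linear order on a finite box. An *$n$-agent MTRA* consists of a box with $n$ items per type and a preference $\succ_j$ on it for each agent $j\le n$.

A *fractional assignment* $P$ gives each agent $j$ a probability distribution $P_j$ on bundles, such that the bundles containing any given item have total share $1$ over all agents. For a set $C$ of items of one type, $P_j(C)$ is $j$'s share of the bundles containing an item of $C$. An agent *holds* a bundle or an item if her share of it is positive. An assignment is *discrete* if all shares are $0$ or $1$.

### 2.1 Desirable Properties

An *upper set* of $\succ_j$ is a set of bundles that contains every bundle preferred to one of its members. A distribution *dominates* another for agent $j$ if it gives each upper set of $\succ_j$ at least as much probability.

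**Definition 1 ([7]).** A fractional assignment $P$ is

- *decomposable* if it is a convex combination of discrete assignments;
- *sd-efficient* if there is no fractional assignment $Q\ne P$ such that $Q_j$ dominates $P_j$ for every agent $j$;
- *sd-envy-free* if, for all $j$ and $k$, $P_j$ dominates $P_k$ for agent $j$.

We call $P$ a *solution* if it has all three properties. As in [7], the competing assignment $Q$ need not be decomposable.

### 2.2 Preference Domains

A preference *respects* a ranking of a type if replacing an item by a higher-ranked one always improves a bundle. It is *separable* if it respects some ranking of every type. It is *additive* if it is represented by a sum of item values.

A sequence $Z$ of distinct types, each with a ranking, is a *prefix* of a preference if any two bundles that differ on $Z$ are compared by the first type of $Z$ in which they differ. A *context* is the set of bundles with prescribed items in the types of $Z$. If $Z$ is empty, the whole box is the only context.

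A preference is *lexicographic* if it has a prefix containing all types, called its *importance order*. This order is unique if every type has at least two items. Restrictions of lexicographic preferences to sub-boxes are lexicographic.

**Definition 2.** A *domain* is a set of preferences on boxes of any sizes.

- It is *hereditary* if it is closed under renaming the items within each type and under restriction to sub-boxes.
- It is *rich* if it is hereditary and closed under *duplication*. This means that for each member $\succ$ and each item $o$, some member has one extra item $o'$ of the same type, and deleting either $o$ or $o'$ from it gives back $\succ$ (with $o'$ read as $o$).
- It is *$n$-solvable* if every $n$-agent MTRA with preferences in the domain has a solution.

Duplication places no condition on how a bundle containing $o$ compares with one containing $o'$. The domain $\mathcal L$ of lexicographic preferences is rich, because $o'$ can be ranked next to $o$. The additive domain is rich, because $o'$ can be valued slightly below $o$. The separable and unrestricted domains are rich, because each new bundle can be placed directly after its counterpart.

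By [7, Theorem 2], $\mathcal L$ is $n$-solvable for all $n$.

We use two observations throughout.

**(E)** Suppose that agents $j_1,\dots,j_r$, not necessarily distinct, hold bundles $x^1,\dots,x^r$. If the items of these bundles can be regrouped into bundles $y^s\succ_{j_s}x^s$, then $P$ is not sd-efficient. Indeed, one can move a small common share from each $x^s$ to $y^s$.

**(F)** In an sd-envy-free assignment, two agents have equal shares of every common upper set. So if $j$ and $k$ have the same prefix with the same rankings, they have equal shares of every context. It follows that $P_j(U)\ge P_k(U)$ whenever $U$ meets each context in an upper set of the restriction of $\succ_j$ to that context.

## 3 Impossibility Results for MTRAs with Indivisible Items

### 3.1 Rings

Both constructions in this section reduce the lottery over one type to a single coin toss. Let $k\ge2$, and let $C=\{c_1,\dots,c_k\}$ and $D=\{d_1,\dots,d_k\}$ be disjoint sets of items of one type. Agents $1,\dots,2k$ form a *ring* if their preferences respect rankings of this type in which

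- all of $C$ is above all of $D$;
- $c_s$ is the favorite in $C$ of agents $2s-1$ and $2s$;
- $d_s$ is the favorite in $D$ of agents $2s$ and $2s+1$, where agent $2k+1$ means agent $1$.

**Lemma 1.** *Let $P$ be decomposable and sd-efficient. Suppose the agents of a ring hold no items of its type outside $C\cup D$, and $P_j(C)$ equals $\theta$ for its odd agents and $1-\theta$ for its even agents. Then each of them holds only her favorites in $C$ and $D$. In any decomposition of $P$, the items of $C$ all go to the odd agents with probability $\theta$, and all go to the even agents otherwise.*

*Proof.* For each ring agent $j$ and each $c\in C$, draw an arc of weight $P_j(\{c\})$ from $c$ to $j$'s favorite in $C$. The ring consumes all of $C\cup D$, so each item has outgoing weight $1$. Its incoming weight is $\theta+(1-\theta)=1$. Hence any arc of positive weight between distinct items lies on a cycle of such arcs, and trading along the cycle contradicts (E). The same argument applies to $D$.

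The graph joining each agent to her two favorites is a single cycle of length $4k$. It has exactly two perfect matchings, one giving $C$ to the odd agents and one giving $C$ to the even agents. ∎

### 3.2 Thresholds and Conditional Importance

**Definition 3.** A *form* $(Z,T,\rhd^+,\rhd^-)$ consists of a type $T$ and two importance orders $\rhd^+,\rhd^-$ with a common proper initial segment $Z$, possibly empty.

A preference *of this form* is given by a ranking of each type and a nonempty proper initial segment $H$ of the ranking of $T$. A bundle is *high* if its $T$-item is in $H$, and *low* otherwise. The preference has prefix $Z$. Within a context, high bundles are above low bundles. Two high bundles are compared lexicographically by $\rhd^+$, and two low bundles by $\rhd^-$.

- The form is a *threshold form* if $T\notin Z$ and, in at least one of the two orders, the type following $Z$ is not $T$.
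- It is a *conditional-importance form* if $T\in Z$ and the types following $Z$ in the two orders differ.

All these preferences are separable.

**Theorem 1.** *For every $n\ge6$ and every threshold or conditional-importance form, there is an $n$-agent MTRA without a solution in which three agents have preferences of that form and the others have lexicographic preferences with a common importance order.*

*Proof.* First let $n=6$. We choose two types $X,Y\notin Z$ and a set $A$ of $X$-items as follows.

- **Case (a).** The form is a threshold form, and a type $Y\ne T$ follows $Z$ in $\rhd^+$. Take $X=T$ and $|A|=4$.
- **Case (b).** It is any other threshold form, so a type $Y\neq T$ follows $Z$ in $\rhd^-$. Take $X=T$ and $|A|=2$.
- **Case (c).** It is a conditional-importance form. Let $X$ follow $Z$ in $\rhd^+$, let $Y$ follow $Z$ in $\rhd^-$, and take $|A|=2$.

Let $B$ contain the remaining $X$-items. Split $A$ into equal halves $A_o,A_e$, and $B$ into equal halves $B_o,B_e$. The rankings are:

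- In type $X$, the odd agents share one ranking that lists $A_o,A_e,B_o,B_e$ in this order. The even agents share one that lists $A_e,A_o,B_e,B_o$.
- In type $Y$, the six agents form a ring on $C\cup D$.
- In every other type, all six agents have the same ranking.

The odd agents are lexicographic, with a common importance order beginning $Z,Y,X$. The even agents have the given form. For them, $H=A$ in Cases (a) and (b). In Case (c), $H$ contains every $T$-item except the last one, which we call $t$.

Suppose that $P$ is a solution, and fix a decomposition of it.

**Claim 1.** *Agents of the same parity have equal shares of $C$.*

Partition the bundles into layers. For the odd agents, the layers are the contexts. For the even agents, a layer fixes the context, whether the bundle is high or low, and the items of all types preceding $Y$ in the corresponding order $\rhd^+$ or $\rhd^-$.

Agents of the same parity differ only in their rankings of $Y$. So each layer is an interval of their preferences, they order the layers identically, and within each layer they put the bundles containing an item of $C$ first. That part of the layer is therefore a difference of two common upper sets, and (F) proves the claim.

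Let $\theta$ be an odd agent's share of $C$. Since $|C|=3$, an even agent's share is $1-\theta$, and Lemma 1 applies.

Write $O(S)$ and $E(S)$ for the total shares of $S$ held by the odd and the even agents. Write $AC$ for the set of bundles containing an item of $A$ and an item of $C$, and similarly for other combinations. Put
$$\delta_1=O(AC)-E(AC),\qquad \delta_2=E(BD)-O(BD).$$

**Claim 2.** *$\delta_1\ge0$ and $\delta_2\ge0$.*

For agent $2s-1$, the bundles containing $c_s$ and an item of $A$ form an upper set in each context. Neither she nor agent $2s$ holds another item of $C$. So (F) gives $P_{2s-1}(AC)\ge P_{2s}(AC)$.

For agent $2s+1$, the bundles that contain an item of $C$, or contain both $d_s$ and an item of $A$, form an upper set in each context. Neither she nor agent $2s$ holds another item of $D$. So (F) gives $1-P_{2s+1}(BD)\ge1-P_{2s}(BD)$. Summing both inequalities over $s$ proves the claim.

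**Claim 3.** *$\theta\le1/2$.*

When the odd agents receive $C$, every recipient of an item of $A$ is either odd with a bundle in $AC$ or even with a bundle in $AD$. When the even agents receive $C$, no agent is of either kind. Hence $O(AC)+E(AD)=\theta|A|$. Also $E(AD)+E(BD)=3\theta$, so
$$O(AC)-E(BD)=\theta(|A|-3).$$
Symmetrically, $E(AC)-O(BD)=(1-\theta)(|A|-3)$. Subtracting gives
$$\delta_1-\delta_2=(2\theta-1)(|A|-3).\tag{1}$$

In Case (a), $AC$ is an upper set in each context for the even agents. By (F) and Claim 2, $\delta_1=0$. Then (1) gives $2\theta-1=-\delta_2\le0$.

In Case (b), the complement of $BD$ is an upper set in each context for the even agents. So $\delta_2=0$, and (1) gives $2\theta-1=-\delta_1\le0$.

In Case (c), all six agents compare $Y$-items first within every context containing $t$. By (F), $O(tC)=E(tC)$ and $O(tD)=E(tD)$. Considering the recipient of $t$ gives
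$$\theta=O(tC)+E(tD)=E(tC)+O(tD)=1-\theta.$$
This proves the claim.

We now find an improving exchange. Since $O(AD)=3(1-\theta)-O(BD)$ and $E(AD)=3\theta-E(BD)$, Claims 2 and 3 yield
$$O(A)-E(A)=\delta_1+\delta_2+3(1-2\theta)\ge0.$$
Thus $O(A)\ge|A|/2$ and $E(B)\ge|B|/2$.

If an even agent held an item of $A_o$, then $O(A_o)<|A|/2$, so an odd agent would hold an item of $A_e$. Exchanging these two items would contradict (E). Hence only odd agents hold items of $A_o$. In the same way, only even agents hold items of $B_e$.

By Claim 3, the decomposition contains a discrete assignment that gives $C$ to the even agents. In it, take an odd agent who receives an item of $A_o$ and an even agent who receives an item of $B_e$. In Case (c) we have $|B_e|=2$, so we can choose an even agent who does not receive $t$.

Let these two agents exchange both their $X$-items and their $Y$-items. Neither changes context. The odd agent gains because her $Y$-item moves from $D$ to $C$. In Cases (a) and (b), the even agent gains because her bundle changes from low to high. In Case (c), her bundle is high, so she compares $X$-items first, and her $X$-item moves from $B$ to $A$. This contradicts (E).

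For $n>6$, add $n-6$ items of each type. The six agents rank them last and keep their importance orders and sets $H$. Add $n-6$ lexicographic agents who have the odd agents' importance order and rank the new items first.

If an original agent held a new item, then a new agent would hold an old item of the same type, contradicting (E). So any solution would restrict to a solution of the six-agent instance. ∎

**Corollary 1.** *For all $p\ge2$ and $n\ge6$, the additive domain is not $n$-solvable.*

*Proof.* Take $Z$ empty and $\rhd^+=\rhd^-$, with $T$ not first. A preference of this threshold form is represented by additive values for a lexicographic preference, plus a large bonus on each item of $H$. Apply Theorem 1. ∎

### 3.3 Reversals

**Definition 4.** A preference is *reversing* if it has a prefix $Z$ and there are distinct types $T,Y\notin Z$ such that:

1. it respects a ranking of $T$;
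2. for some initial segment $H$ of that ranking, the *high* bundles (those with an item of $H$) are above the other, *low*, bundles within each context;
3. there are disjoint sets $G,G'$ of two $Y$-items each, such that replacing an item of $G'$ by an item of $G$ always improves a high bundle and always worsens a low bundle.

**Theorem 2.** *Let $\succ$ be a reversing preference with $n\ge4$ items per type and $|H|=\lfloor n/2\rfloor$. Then some $n$-agent MTRA whose preferences are renamings of $\succ$ has no solution.*

*Proof.* Let $k=\lfloor n/2\rfloor$. Give agents $1,\dots,2k$ copies of $\succ$, renaming the $T$-items so that they form a ring with $C=H$. For the even agents, also interchange the names of $G$ and $G'$. If $n$ is odd, the ring agents all rank the remaining $T$-item last, and agent $n$ gets a renaming that ranks it first. By (E), no ring agent holds that item in a solution.

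In a solution, (F) gives the ring agents equal shares of $C$, so each has share $1/2$. By Lemma 1, both outcomes of the ring occur in a decomposition.

When the odd agents receive $C$, any ring agent with an item of $G'$ would gain by replacing it with any item of $G$. When the even agents receive $C$, any ring agent with an item of $G$ would gain by replacing it with any item of $G'$. Such agents exist in both cases, because $|G|=|G'|=2$ and at most one agent is outside the ring. Exchanging the $Y$-items of these two bundles contradicts (E). ∎

## 4 MTRAs with Rich Preference Domains

### 4.1 Unavoidable Patterns

An *$m$-fold blow-up* of a preference $\succ$ is a preference on a box with $m$ copies of each item, such that keeping any one copy of each item gives back $\succ$. We call $\succ$ *replicable* in a domain if the domain contains an $m$-fold blow-up of it for every $m$.

It is convenient to index the copies by rational numbers. In the infinite box $\prod_X(M_X\times\mathbb Q)$, a *cell* is the sub-box formed by all copies of the items of one original bundle. The terminology of Section 2.2 extends to orders on this box.

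**Lemma 2.** *If $\succ$ is replicable in a hereditary domain $\mathcal F$, there is a linear order $\succ^*$ on $\prod_X(M_X\times\mathbb Q)$ with the following properties.*

1. *All its restrictions to finite sub-boxes belong to $\mathcal F$, and one of them is a renaming of $\succ$.*
2. *(Invariance.) The comparison of two bundles depends only on their underlying original items and, in each type where those items coincide, on whether the first index is less than, equal to, or greater than the second.*
3. *Each cell is ordered lexicographically, with the copies in each type ranked by increasing or by decreasing index.*

The proof is in Appendix A.1.

**Proposition 1.** *Suppose a non-lexicographic preference is replicable in a hereditary domain $\mathcal F$. Then at least one of the following holds.*

1. *$\mathcal F$ contains all preferences of some threshold or conditional-importance form.*
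2. *For every $n\ge4$, $\mathcal F$ contains a reversing preference with $n$ items per type and $|H|=\lfloor n/2\rfloor$.*

*Proof.* Take $\succ^*$ from Lemma 2, and let $Z$ be a longest prefix of it. Since $\succ^*$ is not lexicographic, some type lies outside $Z$. By invariance, for any two original items of a type in $Z$, all copies of one are ranked above all copies of the other.

A type $Y\notin Z$ *leads* a subset of a context if a single ranking of the $Y$-items decides between any two bundles of the subset with different $Y$-items. A *slice* is a nonempty intersection of a cell and a context.

The importance order of each cell begins with $Z$, and its next type is the unique leader of each slice of that cell. Two slices of one context are *$T$-neighbors* if their cells differ only in type $T$.

**Claim 4.** *If $K$ and $K'$ are $T$-neighbors, then one lies entirely above the other, or some type leads $K\cup K'$.*

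Suppose neither lies above the other. Choose $u\in K$ and $u'\in K'$ with $u\succ^*u'$. Given $x'\in K'$, call $z\in K$ a *match* for $x'$ if, in every type other than $T$, the indices of $z$ and $x'$ compare as those of $u$ and $u'$ do. By invariance, every match is above $x'$.

The $T$-item of a match can be chosen freely. So if $T$ led $K$, every $x\in K$ would be above some match for $x'$, and $K$ would lie above $K'$. Hence the leader $Y$ of $K$ differs from $T$. Rank the $Y$-items as $K$ does.

Let $x\in K$ have a higher $Y$-item than $x'\in K'$. By the density of $\mathbb Q$, some match $z$ for $x'$ has a lower $Y$-item than $x$. Thus $x\succ^*z\succ^*x'$.

The same argument, starting from $v\in K$ and $v'\in K'$ with $v'\succ^*v$, gives $x'\succ^*x$ when $x$ has the lower $Y$-item. Finally, two bundles of $K'$ with different $Y$-items can be compared through a bundle of $K$ whose $Y$-item lies between theirs. So $Y$ leads $K\cup K'$, which proves the claim.

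Call two cells that differ only in a type $T$ a *fork* if one of the following holds.

- (i) $T\notin Z$, the slice of the first cell lies above that of the second in each context they meet, and $T$ does not lead both slices.
- (ii) $T\in Z$, the $T$-items of the first cell are ranked above those of the second, and the slices of the two cells have different leaders.

By invariance, it suffices to check (i) in one context.

*Suppose a fork exists.* The union of its two cells is a box. Let $H$ be the set of $T$-items of the first cell, and let $\rhd^+,\rhd^-$ be the importance orders of the two cells.

If the cells rank every type other than $T$ in the same direction, the finite restrictions of this box include, up to renaming, all preferences of the form $(Z,T,\rhd^+,\rhd^-)$. This is a threshold form under (i) and a conditional-importance form under (ii). So conclusion 1 holds.

Otherwise the cells rank some type $Y\notin Z\cup\{T\}$ in opposite directions. Choose two-item sets $G,G'$ of that type with $G$ above $G'$ in the first cell. The finite restrictions that contain $G\cup G'$ and meet both cells are reversing. The prefix in Definition 4 is $Z$ under (i), and the part of $Z$ before $T$ under (ii). The numbers of items can be chosen as required, so conclusion 2 holds.

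*Suppose no fork exists.* Then the union of any two neighboring slices has a leader. This follows from Claim 4 unless one slice lies above the other. In that case $T$ leads both slices, since (i) fails, and so it leads their union.

Together with the failure of (ii), this shows that cells differing in one type have slices with the same leader. Hence all slices have the same leader $Y$.

**Claim 5.** *$Y$ leads every context.*

Write the bundles of a context as $(y,w)$, where $y$ is the $Y$-item and $w$ lists the items of the other types outside $Z$. Fix $w_0$ and rank the $Y$-items according to the bundles $(y,w_0)$. Let $y$ be above $y'$. We show that $(y,w)\succ^*(y',w')$ for all $w,w'$.

First let $y$ and $y'$ be copies of one item. The slices of this context that use these copies are connected through neighbors, so they all rank the copies in the same way. Pass from $w$ to $w'$ in one or more steps, changing at most one type per step. At every step also lower the $Y$-item, so that it goes from $y$ to $y'$; this is possible by density. Consecutive bundles lie in the same slice or in neighboring slices, so every step is a loss.

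Now let $y$ and $y'$ be copies of different items. Choose a lower copy $\bar y$ of the first item and a higher copy $\bar y'$ of the second. The first case and invariance give
$$(y,w)\succ^*(\bar y,w_0)\succ^*(\bar y',w_0)\succ^*(y',w').$$
This proves the claim.

Since $Z$ cannot be extended by $Y$, the contexts do not all rank $Y$ alike. So there are contexts $\zeta$ above $\zeta'$ that differ in a single type $T\in Z$ and disagree on two $Y$-items $y,y'$. By invariance, a context's ranking of $Y$ depends only on the original items underlying the context. In particular, the $T$-items of $\zeta$ and $\zeta'$ are copies of different items.

If $y,y'$ are copies of one item, the two contexts rank all copies of that item oppositely. If they are copies of two different items, the contexts disagree on every pair consisting of a copy of each. In either case there are disjoint two-item sets $G,G'$ with $G$ above $G'$ in $\zeta$ and below $G'$ in $\zeta'$.

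In the types of $Z$, keep only copies of the items underlying $\zeta$ and $\zeta'$. Let $H$ consist of the copies of the $T$-item underlying $\zeta$. Suitable finite restrictions then give conclusion 2, with the part of $Z$ before $T$ as prefix. ∎

### 4.2 Characterization

**Theorem 3.** *Let $p\ge2$ and $n\ge6$. Let $\mathcal F$ be a rich domain that satisfies at least one of the following: (I) $\mathcal F\supseteq\mathcal L$; (II) $\mathcal F$ is closed under permuting the types; (III) $p=2$. Then $\mathcal F$ is $n$-solvable if and only if $\mathcal F\subseteq\mathcal L$.*

*In particular, no rich domain that properly contains $\mathcal L$ is $n$-solvable.*

*Proof.* If $\mathcal F\subseteq\mathcal L$, then LexiPS provides a solution [7, Theorem 2].

Conversely, let $\succ\in\mathcal F$ be non-lexicographic. Duplicate its items repeatedly. After each duplication, any choice of one copy per original item omits at least one of the two twins just created. By induction, every such choice gives back $\succ$. So $\succ$ is replicable, and Proposition 1 applies.

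Under conclusion 2, Theorem 2 shows that $\mathcal F$ is not $n$-solvable. Under conclusion 1, Theorem 1 shows the same, provided $\mathcal F$ contains the lexicographic preferences used in its proof. We check this under each hypothesis.

(I) This is immediate.

(II) Restricting $\succ^*$ to a cell gives lexicographic preferences of all sizes with one importance order. Permuting the types gives all of $\mathcal L$.

(III) A conditional-importance form needs three types, so the form is a threshold form and $Z$ is empty. The required importance order $(Y,X)$ is one of $\rhd^+,\rhd^-$. Keeping only the high bundles, or only the low bundles, of preferences of this form gives all lexicographic preferences with that order. ∎

**Remark 1.** None of the three properties can be dropped from Theorem 3. On the unrestricted domain, MPS is sd-efficient and sd-envy-free [7]. The uniform lottery is decomposable and sd-envy-free. Serial dictatorship is decomposable and sd-efficient [10].

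**Remark 2.** Theorem 3 becomes false if sd-envy-freeness is weakened to *sd-weak-envy-freeness*, which only forbids a distribution $P_k\ne P_j$ from dominating $P_j$ for agent $j$. The additive domain then becomes solvable for every $n$. Some lower bound on $n$ is also needed, because the separable domain is $2$-solvable. Both statements are proved in Appendix A.2.

## 5 MTRAs with Hereditary Preference Domains

The proof of Theorem 3 used duplication only to obtain blow-ups. A pattern that occurs often enough has large blow-ups automatically, which gives the following result.

**Theorem 4.** *Let $\mathcal F\supseteq\mathcal L$ be hereditary and $n$-solvable for some $n\ge6$. There are constants $\kappa,\varepsilon>0$, depending on $\mathcal F$, such that every $\succ\in\mathcal F$ with $m$ items per type agrees with some lexicographic preference on all but at most $\kappa m^{2p-\varepsilon}$ of the $m^{2p}$ ordered pairs of bundles.*

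*Proof.* We use the following theorem of Erdős [4]. For fixed $r,t\ge2$ and large $v$, every $r$-uniform hypergraph with $v$ vertices and at least $v^{r-1/t^{r-1}}$ edges contains $r$ disjoint $t$-sets all of whose transversals are edges.

By Proposition 1 and Theorems 1 and 2, no non-lexicographic preference is replicable in $\mathcal F$. There are finitely many preferences on $\{1,2,3,4\}^p$. So for some $t\ge2$, $\mathcal F$ contains no $t$-fold blow-up of any non-lexicographic one. Put $r=4p$ and $\varepsilon=1/t^{r-1}$. By enlarging $\kappa$, we may assume that $m$ is large.

Fix a non-lexicographic preference $\sigma$ on $\{1,2,3,4\}^p$. Consider the quadruples $(x^1,\dots,x^4)$ of pairwise disjoint bundles whose items span a sub-box ordered as $\sigma$, when the items of $x^s$ are renamed $s$. Represent each quadruple by the edge
$$\{(o,s):o\text{ is an item of }x^s,\ s\le4\}.$$
This gives an $r$-uniform, $r$-partite hypergraph on $rm$ vertices, with one part for each type and each $s$.

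Suppose $r$ disjoint $t$-sets had all their transversals as edges. Each set would lie in its own part. Sets belonging to the same type would use different items, since the bundles of a quadruple are disjoint. The sets would therefore give a $t$-fold blow-up of $\sigma$ in $\mathcal F$, which is excluded. Hence there are $O(m^{r-\varepsilon})$ such quadruples.

Now draw four bundles $a,b,x,y$ independently and uniformly. Call the draw *good* if they are pairwise disjoint and span a lexicographic sub-box. Disjointness fails with probability at most $6p/m$. Summing over $\sigma$, the draw is bad with probability $\eta=O(m^{-\varepsilon})<1$.

Fix $a,b$ for which the conditional probability of a bad draw is at most $\eta$. These two bundles span a lexicographic sub-box with two items per type. Let $\rhd$ be its importance order. Rank the items of each type by how $\succ$ orders the bundles that agree with $a$ in all other types. Together with $\rhd$, these rankings define a lexicographic preference $\succ'$ on the whole box.

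In a good draw, the spanned sub-box contains $a$ and $b$. So its importance order is $\rhd$, and its rankings are restrictions of those just defined. Hence $\succ$ and $\succ'$ agree on $(x,y)$, and they disagree on at most $\eta m^{2p}$ pairs. ∎

## 6 Conclusion and Future Work

For six or more agents, the existence theorem behind LexiPS cannot be extended to any larger rich domain. Among the domains covered by Theorem 3, the search for fair, efficient and strategyproof mechanisms proposed in [7] can therefore be confined to lexicographic preferences.

We do not know whether Theorem 3 holds for $n\in\{3,4,5\}$, or for $p\ge3$ without hypotheses (I) and (II). We also do not know whether the error term in Theorem 4 can be removed for large $m$. Finally, our proofs use sd-efficiency against all fractional assignments, as defined in [7]. The boundary may be different if a lottery only has to be undominated by other lotteries.

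## A Appendix

### A.1 Proof of Lemma 2

We use two known results.

- *Product Ramsey theorem* [6]. For all $r,q,m$ there is an $N$ with the following property. If the $r$-tuples of two-element subsets of $\{1,\dots,N\}$ are colored with $q$ colors, there are $m$-element sets $I_1,\dots,I_r$ such that all tuples whose $i$-th entry is a subset of $I_i$, for every $i$, have the same color.
- *Fishburn and Graham* [5, Theorem 1]. For all $p,m$, every linear order on a box with sufficiently many items of each type is lexicographic on some sub-box with $m$ items per type.

Take an $N$-fold blow-up of $\succ$ in $\mathcal F$. Color each choice of two copies of every item by the order on the resulting sub-box, after renaming the smaller index $1$ and the larger index $2$. For large $N$, we can keep $m+1$ copies of each item so that all such choices have the same color. Set aside the largest kept copy of each item.

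Two bundles made of the remaining copies use at most two copies of each item. If they use exactly one, complete it to a pair with the copy set aside. If they use none, take any pair. The positions of the used copies within these pairs depend only on the data listed in property 2. So those data determine the comparison.

There are finitely many comparison rules based on these data, so one rule occurs for arbitrarily large $m$. Use it to define $\succ^*$ for rational indices. Every finite sub-box embeds in one of our blow-ups with the order of indices preserved. Hence $\succ^*$ is a linear order with properties 1 and 2.

By the second result, each cell contains a lexicographic sub-box with two items per type. This sub-box realizes every pattern of index comparisons between two bundles of the cell. Invariance then gives property 3. ∎

### A.2 Proof of Remark 2

*Additive preferences.* Cole and Tao [3, Theorem 3.1] prove the following. For any utilities, and any set of discrete allocations closed under swapping two agents' bundles, some lottery is envy-free and Pareto efficient among lotteries in expected utility. Apply this to additive utilities representing the preferences, and let $P$ be the resulting assignment. Envy-freeness in expected utility implies sd-weak-envy-freeness.

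Suppose a fractional assignment $Q\neq P$ dominates $P$ for every agent. Then $Q$ is a Pareto improvement in expected utility. Its marginal in each type is doubly stochastic, so it is a lottery over matchings by the Birkhoff–von Neumann theorem. Running these lotteries independently gives the same additive utilities as $Q$. This contradicts the choice of $P$, so $P$ is sd-efficient.

*Two agents with separable preferences.* Call a type *contested* if both agents rank the same item first. Give each agent her favorite in every uncontested type, and give all contested favorites to the winner of one fair coin toss. The assignment is decomposable. It is sd-envy-free, because the other agent's winning and losing bundles differ from one's own only in uncontested types, and only for the worse.

If no type is contested, each agent gets her best bundle. Otherwise, any dominating assignment gives each agent at least half of her best bundle, which exhausts the contested favorites. Her remaining share then lies on bundles no better than her losing bundle. So the dominating assignment equals the original one, which is therefore sd-efficient. ∎
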